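# Computing Rate Region: What Coded Queries Add to the Service Rate Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The service rate region of a linear storage code has been proposed as a description of coded matrix–vector computing as well as of coded data access. We show that it underestimates computing capacity when the query vectors of different requests may be combined, and we determine by how much. We charge one unit for each matrix–vector product at a server, allow requests to be batched, and do not charge for combining vectors. For $k$ stored matrices we prove three results.

1. We find the exact region of every Reed–Solomon scheme. For systematic codes of length at least $3k-1$, the known penalty on the *total* overflow becomes a penalty on the *largest* overflow.
2. Coding the queries enlarges the region of any linear code by a factor of at most $k$. The best possible bound is $k/2$ for the rate of a single object. It is $k^2/(2k-1)$ for the whole region when the stored vectors and the unit vectors are in general position.
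3. Over $\mathbb C$ and suitable prime fields, for fixed $\varepsilon>0$, some maximum-distance-separable (MDS) codes of length $n=k^{O(\log\log k)}$ serve every demand of total rate $(1/2-\varepsilon)n$. Their service rate region ends at total rate $n/k$.

## I. Introduction

Distributed systems store data redundantly so that many users can be served at once. Aktaş, Joshi, Kadhe, Kazemi and Soljanin [1] measure this ability by the *service rate region*. This is the set of request rates $(\lambda_1,\dots,\lambda_k)$ that can be split among recovery sets without overloading a server. For a systematic $[n,k]$ MDS code with $n\ge 2k$ and unit server capacity, they show that the region is

$$\sum_i\lambda_i+(k-1)\sum_i(\lambda_i-1)^+\le n. \tag{1}$$

In [1, Sec. II-C] they carry the formulation over to computing. There the objects are matrices, and each request asks for the product of one matrix with the user's query vector.

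The two problems coincide as long as servers receive the users' own vectors. A computing server, however, can also multiply by a *combination* of query vectors. This paper asks how far that freedom can improve the regions of [1].

**Motivating Example.** Five servers store the real matrices $A$, $B$, $A+B$, $A-B$ and $A+2B$. The demand $(2,2)$ violates (1), since the left side equals $6$. It can nevertheless be served. The first two servers take one request each. For the remaining requests $Ax$ and $By$, send $x+y$, $x-y$ and $x+2y$ to the coded servers. They return the values of

$$(A+zB)(x+zy)=Ax+z(Ay+Bx)+z^2By$$

at $z=1,-1,2$. Interpolation gives $Ax$ and $By$.

**Related Previous Work.** Service rate regions are known for MDS, Simplex and hybrid schemes [1]–[3]. Ly and Soljanin [4] treat MDS codes with varying numbers of systematic servers. The hyperplane bound is due to Kazemi, Kurz and Soljanin [5], and the largest rate of a single object is studied in [6], [7]. All these works send each request to a recovery set.

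Encoding both factors of a product is standard in coded computing, for example in polynomial codes [8], Lagrange coded computing [9], cross-subspace alignment [10] and variable batch multiplication [11]. There the encodings are designed together for a given list of products. Here the storage code is fixed before the demand is known, and we ask for all demands that it supports.

Several ingredients are borrowed.

- The example above is Toom–Cook multiplication, and the building block in Section V is Lagrange coding [9]. What we add there is the region and its converse.
- Our model is a bilinear complexity problem with one family of linear forms prescribed. Rank arguments and links with codes are classical in that subject [12], [13].
- Lemma 2 uses the Krylov subspaces of linear systems theory [14]. Theorem 2 uses a dual growth process in the style of [15].
- The codes in Section VII adapt matching vector codes [16], [17] and query them as in [8]. The binary example uses products of codes, as star-product retrieval does [18].

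**Goals and Organization.** Sections II–IV define the model, the problems and the storage schemes. Section V finds the region of Reed–Solomon schemes. In the systematic case with $n\ge3k-1$, it replaces (1) by

$$\sum_i\lambda_i+(k-1)\max_i(\lambda_i-1)^+\le n. \tag{2}$$

Section VI bounds the gain from coded queries. Section VII constructs MDS codes that gain a factor of almost $k/2$ in every direction. Section VIII lists open problems.

**How to read this paper.** Sections V and VI can be read in either order after Section IV. The constructions in Section VII need only Sections II–IV.

## II. Distributed Computing Model

### A. Data Storage Model

The objects are $k\ge2$ matrices $A_1,\dots,A_k$ of equal size over a field $\mathbb F$, each with $d$ columns. A storage scheme is a matrix $G=(g_{ij})\in\mathbb F^{k\times n}$ of rank $k$, with columns $g_1,\dots,g_n$. Server $j$ stores $C_j=\sum_i g_{ij}A_i$.

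A *recovery set* for object $i$ is a minimal set of columns whose span contains the unit vector $e_i$. The service rate region $\mathcal S(G)$ consists of the $\lambda\in\mathbb R^k_{\ge0}$ for which each $\lambda_i$ can be split among the recovery sets of $i$ with load at most $1$ on every server.

For weights $w\in\mathbb R^n_{\ge0}$, let $y_i(w)$ be the least total weight of a recovery set for $i$. By linear programming duality,

$$\lambda\in\mathcal S(G)\iff \sum_i y_i(w)\lambda_i\le\sum_j w_j\quad\text{for all }w\ge0. \tag{3}$$

### B. Computation Model

A *task* at server $j$ is one product $C_ju$, for a vector $u$ supplied by a dispatcher. Each server completes one task per unit time. A *batch* consists of $T$ requests, where request $r$ asks for $A_{i_r}x_r$. Let $T_i$ be the number of requests for object $i$. Let $P_i$ be the $T\times T$ diagonal $0/1$ matrix that marks those requests.

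**Definition 1.** A *batch scheme* with demand $(T_1,\dots,T_k)$ is a list of matrices $M_1,\dots,M_n\in\mathbb F^{T\times T}$ such that

$$\sum_j g_{ij}M_j=P_i\qquad(1\le i\le k). \tag{4}$$

Its load on server $j$ is $\operatorname{rank}M_j$.

To run the scheme, write $M_j=\sum_s a_{js}b_{js}^{\mathsf T}$ with $\operatorname{rank}M_j$ terms. Send the vectors $u_{js}=\sum_r b_{js}(r)x_r$ to server $j$. By (4),

$$\sum_{j,s}a_{js}(r)\,C_ju_{js}=\sum_iA_i\sum_{r'}(P_i)_{rr'}x_{r'}=A_{i_r}x_r .$$

The dispatcher only forms linear combinations of vectors, and we do not count this work. The next lemma shows that, for independent queries, more elaborate protocols gain nothing.

**Lemma 1.** *Let $x_1,\dots,x_T$ be linearly independent. Suppose that a deterministic protocol, possibly adaptive and nonlinear, answers the batch correctly for all $A_1,\dots,A_k$ and gives at most $N_j$ tasks to server $j$. Then there is a batch scheme with loads at most $N_j$.*

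*Proof.* Run the protocol with all $A_i=0$. Let $U_j$ be the span of the vectors sent to server $j$. We claim that $e_{i_r}\otimes x_r\in\sum_j g_j\otimes U_j$ for every $r$.

If not, some linear functional $\psi$ on $\mathbb F^k\otimes\mathbb F^d$ vanishes on this sum but not on $e_{i_r}\otimes x_r$. Let $A_i$ have first row $\psi(e_i\otimes\cdot)$ and all other rows zero. Every task of the run still returns zero, so the output is unchanged. But now $A_{i_r}x_r\ne0$, a contradiction.

Hence $e_{i_r}\otimes x_r=\sum_jg_j\otimes v_{jr}$ with $v_{jr}\in U_j$. Choose a linear map $\pi:\mathbb F^d\to\mathbb F^T$ that sends each $x_r$ to the $r$th unit vector. The matrices $M_j$ with rows $\pi(v_{jr})$ satisfy (4) and have rank at most $\dim U_j\le N_j$. ∎

## III. Computing Rate Regions: Two Problems of Interest

### A. Finding the Region of a Given Storage Scheme

**Definition 2.** The *computing rate region* $\mathcal C(G)$ is the closure of the set of vectors $(T_1,\dots,T_k)/\tau$, where $\tau>0$ and some batch scheme with this demand has all loads at most $\tau$.

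Direct sums of batch schemes add their demands and loads, so we may time-share. That is, if finitely many schemes run at nonnegative rates and load every server by at most $1$, their combined demand lies in $\mathcal C(G)$. Irrational rates follow by approximation from below. A recovery set gives a scheme with $T=1$, so $\mathcal S(G)\subseteq\mathcal C(G)$.

The first problem is to determine $\mathcal C(G)$.

### B. Bounding the Gain from Coded Queries

**Definition 3.** The *gain at* $\lambda\in\mathcal C(G)$ is the least $\gamma\ge0$ with $\lambda\in\gamma\,\mathcal S(G)$. The *gain of* $G$ is the largest gain at a point of $\mathcal C(G)$.

The second problem is to determine how large the gain can be. Table I collects our answers.

**Table I. Summary of results.**

| Technique | Storage schemes | Result | Description |
|---|---|---|---|
| Interpolation | Reed–Solomon | Theorem 1 | Exact region |
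| Geometric | All linear | Theorem 2 | Gain at most $k$, and at most $k/2$ for one object |
| Geometric | MDS-type | Theorem 3 | Largest gain is $k^2/(2k-1)$ |
| Geometric | Binary Simplex | Corollary 2 | $\mathcal C(G)=\mathcal S(G)$ |
| Roots of unity | Certain MDS codes | Theorem 4 | Gain near $k/2$ in every direction |
| Products of codes | Certain binary codes | Proposition 1 | Gain of order $k$ |

## IV. Storage Schemes Considered

### A. MDS-Type Schemes

We call $G$ *MDS-type* if its columns are nonzero and any $k$ distinct projective points among $e_1,\dots,e_k,g_1,\dots,g_n$ are linearly independent. Points may be repeated. The class contains the systematic MDS codes, their hybrids with replication, and every scheme with $k=2$ and nonzero columns. Because the condition involves the unit vectors, a nonsystematic generator matrix of an MDS code need not satisfy it.

For each point $p$ in this list, let $s_p$ be the number of servers at $p$. Let $\lambda_p=\lambda_i$ if $p$ is the point $e_i$, and let $\lambda_p=0$ otherwise.

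Suppose that the columns are distinct points and none is a multiple of a unit vector. Then the recovery sets are exactly the $k$-sets of servers, and [1, Prop. 3] gives

$$\mathcal S(G)=\Big\{\lambda\ge0:\sum_i\lambda_i\le n/k\Big\}. \tag{5}$$

To allocate requests in MDS-type schemes we use one elementary fact.

**Fact 1.** *If $\xi\in[0,1]^m$ satisfies a linear equation with coefficients $\pm1$ and integer right side, then $\xi$ is a convex combination of $0/1$ solutions of that equation.*

Indeed, a vertex of this slice of the cube has at most one fractional coordinate, and the equation then forces it to have none.

### B. Reed–Solomon Schemes

Fix distinct $\beta_1,\dots,\beta_k\in\mathbb F$. Let $A(z)$ be the matrix polynomial of degree less than $k$ with $A(\beta_i)=A_i$. In a *Reed–Solomon scheme*, every server stores a value $A(z)$ with $z\in\mathbb F$. Such a scheme is MDS-type, and we index its points by $z$. Sums over $z$ run over the $\beta_i$ and the evaluation points of the servers.

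## V. Computing Rate Region Using Interpolation

**Definition 4.** Let $I$ be a nonempty set of object points, and let $Z$ be a set of $|I|+k-1$ evaluation points. The *layer* $(I,Z)$ serves one request at each point of $I$ as follows.

1. Interpolate the query vectors on $I$ by a vector polynomial $x(z)$ of degree less than $|I|$.
2. For each $z\in Z$, send $x(z)$ to a server that stores $A(z)$.
3. Interpolate $A(z)x(z)$, which has degree less than $|Z|$, and evaluate it on $I$.

We show that layers and direct service together achieve the whole region. The converse rests on the following lemma, in which $\operatorname{col}$ and $\operatorname{row}$ denote column and row spaces.

**Lemma 2.** *Let $R_z$ be matrices of equal size, indexed by finitely many distinct $z\in\mathbb F$, with $\sum_z z^tR_z=0$ for $0\le t<k$. Then there is $\rho\ge\max_z\operatorname{rank}R_z$ such that*

$$\sum_z\operatorname{rank}R_z\ \ge\ (k-1)\rho+\dim\sum_z\operatorname{col}R_z+\dim\sum_z\operatorname{row}R_z .$$

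*Proof.* Let $r_z=\operatorname{rank}R_z$ and $\Delta=\sum_zr_z$. Factor $R_z=X_zY_z$, where $X_z$ has $r_z$ independent columns and $Y_z$ has $r_z$ independent rows. Place the $X_z$ side by side to form $X$, and stack the $Y_z$ to form $Y$. The two dimensions in the statement are $\operatorname{rank}X$ and $\operatorname{rank}Y$.

Let $\Lambda$ act on $\mathbb F^\Delta=\bigoplus_z\mathbb F^{r_z}$ as the scalar $z$ on block $z$. The hypothesis says that $X\Lambda^tY=0$ for $t<k$. Put

$$K_t=\operatorname{col}Y+\Lambda\operatorname{col}Y+\dots+\Lambda^t\operatorname{col}Y,\qquad \rho=\dim K_k-\dim K_{k-1}.$$

For $t\ge1$, the map $\Lambda$ induces a surjection $K_t/K_{t-1}\to K_{t+1}/K_t$. Each of the $k-1$ steps from $K_0$ to $K_{k-1}$ therefore adds at least $\rho$ dimensions. Since $K_{k-1}\subseteq\ker X$,

$$\Delta-\operatorname{rank}X\ \ge\ \dim K_{k-1}\ \ge\ \operatorname{rank}Y+(k-1)\rho .$$

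It remains to show that $\rho\ge r_z$ for each $z$. The kernel of $\Lambda-z$ is block $z$, on which $X$ is injective. Hence $\Lambda-z$ is injective on $K_{k-1}$. The image of $K_{k-1}$ lies in $K_k$ and has zero component in block $z$. On the other hand, $K_k$ projects onto block $z$, because $Y_z$ has full row rank. Thus $\dim K_k\ge\dim K_{k-1}+r_z$. ∎

### A. The Region of Reed–Solomon Schemes

**Theorem 1.** *For a Reed–Solomon scheme, a vector $\lambda\ge0$ lies in $\mathcal C(G)$ if and only if some $\rho\ge\max_z(\lambda_z-s_z)^+$ satisfies*

$$\sum_z\min(s_z-\lambda_z,\ \rho)\ \ge\ (k-1)\rho. \tag{6}$$

*Proof.* We first prove the converse. Take a batch scheme with loads at most $\tau$. Let $M_z$ be the sum of the matrices of the servers at $z$, so that $\operatorname{rank}M_z\le\tau s_z$. Put $P_z=P_i$ and $T_z=T_i$ if $z=\beta_i$, and let both be zero otherwise. Set $R_z=M_z-P_z$ and $r_z=\operatorname{rank}R_z$.

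The column of a server at $z$ is $(L_1(z),\dots,L_k(z))$, where the $L_i$ are the Lagrange basis polynomials. They satisfy $\sum_i\beta_i^tL_i(z)=z^t$ for $t<k$. Multiplying (4) by $\beta_i^t$ and summing over $i$ gives $\sum_zz^tR_z=0$. So Lemma 2 applies and supplies a number $\rho$.

Let

$$c_z=\dim(\operatorname{col}R_z\cap\operatorname{col}P_z),\qquad c'_z=\dim(\operatorname{row}R_z\cap\operatorname{row}P_z).$$

The $P_z$ occupy disjoint coordinates. The two dimensions in Lemma 2 are therefore at least $\sum_zc_z$ and $\sum_zc'_z$, and

$$(k-1)\rho\le\sum_z(r_z-c_z-c'_z). \tag{7}$$

Joining rank factorizations of $P_z$ and $R_z$ writes $M_z=P_z+R_z$ as a product with inner dimension $T_z+r_z$. The two factors have ranks $T_z+r_z-c_z$ and $T_z+r_z-c'_z$. Sylvester's rank inequality gives

$$\tau s_z\ \ge\ \operatorname{rank}M_z\ \ge\ T_z+r_z-c_z-c'_z .$$

Thus each term of (7) is at most $\tau s_z-T_z$. It is also at most $r_z\le\rho$. Moreover, $\rho\ge r_z\ge(T_z-\tau s_z)^+$. Dividing by $\tau$ gives the stated condition. The condition passes to limits, because (6) confines $\rho$ to $[0,n/(k-1)]$.

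For achievability, serve rate $\min(\lambda_z,s_z)$ directly at $z$. This leaves overflow $o_z=(\lambda_z-s_z)^+$ and spare capacity $\sigma_z=(s_z-\lambda_z)^+$. If $\rho=0$, there is no overflow and we are done. Otherwise (6) lets us choose $0\le\sigma'_z\le\min(\sigma_z,\rho)$ with

$$\sum_z\sigma'_z/\rho-\sum_zo_z/\rho=k-1 .$$

All these ratios lie in $[0,1]$. By Fact 1, the pair $(o/\rho,\sigma'/\rho)$ is a convex combination of indicator vectors of pairs $(I,Z)$ with $|Z|=|I|+k-1$. Run each layer with $I\neq\emptyset$ at $\rho$ times its coefficient. This serves the overflow and puts load at most $\sigma'_z$ on point $z$. Finally, divide the load at each point equally among its servers. ∎

**Corollary 1.** *Suppose that the $n$ evaluation points are distinct.*

1. *If they include every $\beta_i$ and $n\ge3k-1$, then $\mathcal C(G)$ is given by (2).*
2. *If they include no $\beta_i$ and $n\ge2k-1$, then $\mathcal C(G)$ is given by $\sum_i\lambda_i+(k-1)\max_i\lambda_i\le n$.*

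*Proof.* The left side of (6) is at most $n-\sum_i\lambda_i$, which gives necessity. For sufficiency, take $\rho=\max_z(\lambda_z-s_z)^+$. If $\rho\ge1$, the left side equals $n-\sum_i\lambda_i$. If $\rho<1$, at least $2k-1$ coded points contribute $\rho$ each, and the $k$ object points contribute at least $-\rho$ each. ∎

### B. Summary

In a Reed–Solomon scheme, overflowing requests for different objects can share their $k-1$ extra tasks. The converse shows that requests for the same object cannot.

## VI. Computing Rate Region Using a Geometric Approach

### A. A Bound from Two Subspaces

For subspaces $V\subseteq W\subseteq\mathbb F^k$, define

$$\varphi_{V,W}(g)=\begin{cases}0,&g\in V,\\ 2,&g\in W\setminus V,\\ 1,&g\notin W.\end{cases}$$

**Lemma 3.** *For every $G$ and every $\lambda\in\mathcal C(G)$,*

$$\sum_i\varphi_{V,W}(e_i)\lambda_i\le\sum_j\varphi_{V,W}(g_j).$$

*Proof.* Extending the field changes neither ranks nor membership in spans, so we may assume that $\mathbb F$ is infinite. Choose a linear functional $c$ that vanishes on $V$ but on no $e_i$ or $g_j$ outside $V$. Choose $c'$ in the same way for $W$. By (4), every batch scheme satisfies

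$$\sum_jc(g_j)M_j=\sum_ic(e_i)P_i ,$$

and likewise for $c'$. Servers in $V$ contribute to neither identity.

Split the remaining $M_j$ into $\operatorname{rank}M_j$ rank-one terms each. Let $N_{\rm in}$ terms come from servers in $W\setminus V$, and let $N_{\rm out}$ come from servers outside $W$. Define the request counts $T_{\rm in}$ and $T_{\rm out}$ in the same way.

Restrict both identities to the rows and columns of these $T_{\rm in}+T_{\rm out}$ requests. The left sides become $X\Lambda Y$ and $X\Lambda'Y$. Here $\Lambda$ and $\Lambda'$ are diagonal of order $N_{\rm in}+N_{\rm out}$, and $\operatorname{rank}\Lambda'=N_{\rm out}$.

The matrix $X\Lambda Y$ is invertible, so $X$ and $Y$ both have rank $T_{\rm in}+T_{\rm out}$. The matrix $X\Lambda'Y$ has rank $T_{\rm out}$. Two applications of Sylvester's inequality give

$$T_{\rm out}\ \ge\ 2(T_{\rm in}+T_{\rm out})+N_{\rm out}-2(N_{\rm in}+N_{\rm out}).$$

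Hence $2T_{\rm in}+T_{\rm out}\le2N_{\rm in}+N_{\rm out}$. Divide by $\tau$ and take limits. ∎

Taking $V$ to be a hyperplane and $W=\mathbb F^k$ shows that the bound of [5] and [1, Prop. 5] survives query coding.

**Corollary 2.** *For the binary $[2^k-1,k]$ Simplex code, $\mathcal C(G)=\mathcal S(G)$.*

*Proof.* The even-weight hyperplane gives $\sum_i\lambda_i\le2^{k-1}$. This inequality describes $\mathcal S(G)$ by [1, Thm. 3]. ∎

### B. All Linear Codes

**Theorem 2.** *Let $G$ be any storage scheme. If $\lambda\in\mathcal C(G)$ has $h\ge1$ nonzero entries, then the gain at $\lambda$ is at most*

$$\gamma=\max\{h,\ (k+h-1)/2\}.$$

*In particular, $\mathcal C(G)\subseteq k\,\mathcal S(G)$, and the largest rate of a single object grows by a factor of at most $k/2$.*

*Proof.* Fix weights $w\ge0$, and let $H$ be the support of $\lambda$. We grow two subspaces in continuous time, starting from $V=0$ and $W=\operatorname{span}\{e_i:i\in H\}$.

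Every vector $g$ accumulates charge at rate $\varphi_{V,W}(g)$. When a column $g_j\notin V$ has charge $w_j$, we *select* it and add it to both $V$ and $W$. Ties are handled one at a time. Columns outside $V$ are charged at rate at least $1$, so the process ends with $V=\mathbb F^k$. No column is charged more than its weight.

For $i\in H$, the vector $e_i$ is charged at rate $2$ until the time $t_i$ at which it enters $V$. Integrating Lemma 3 over time gives

$$\sum_{i\in H}2t_i\lambda_i\le\sum_jw_j .$$

By (3), it suffices to prove $y_i(w)\le2\gamma t_i$ for $i\in H$.

Call a selected column *outer* if it lies outside $W$ when selected, and *inner* otherwise. An outer selection raises both $\dim V$ and $\dim W$ by one. An inner selection raises only $\dim V$. So there are at most $k-h$ outer columns and at most $h$ inner columns. An outer column selected at time $t$ has weight $t$. An inner column that enters $W$ at time $t'$ and is selected at time $t$ has weight $2t-t'$.

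Take a recovery set $R$ for $i$ among the columns selected up to the moment $e_i$ enters $V$. If $R$ has no outer column, its weight is at most $2ht_i$.

Otherwise let $g$ be the last outer column of $R$ to be selected. Let $t$ be its selection time, and let $W'$ be the space $W$ just before that selection. We have $e_i\in W'$ and $g\notin W'$. By minimality of $R$, the column $g$ has a nonzero coefficient in the expression for $e_i$. Hence another column $g'\in R$ lies outside $W'$.

All columns selected before $g$ lie in $W'$. So $g'$ is selected after $g$, is inner, and enters $W$ no earlier than time $t$. The combined weight of $g$ and $g'$ is therefore at most $t+(2t_i-t)=2t_i$. The weight of $R$ is at most

$$2t_i+(k-h-1)t_i+2(h-1)t_i=(k+h-1)t_i .$$

In both cases $y_i(w)\le2\gamma t_i$. ∎

### C. MDS-Type Schemes

**Theorem 3.** *Every MDS-type scheme has gain at most $\gamma_k=k^2/(2k-1)$. The schemes in part 2 of Corollary 1 have gain exactly $\gamma_k$.*

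*Proof.* Let $\lambda\in\mathcal C(G)$ and $\lambda'=\lambda/\gamma_k$. Let $J$ be the set of points with $\lambda'_p>s_p$, so that $|J|\le k$. If $J$ is empty, direct service suffices. Otherwise put $\Omega=\sum_{p\in J}(\lambda'_p-s_p)$, and put $\sigma_p=s_p-\lambda'_p$ for $p\notin J$.

It suffices to prove

$$\sum_{p\notin J}\min(\sigma_p,\Omega)\ge k\Omega. \tag{8}$$

Indeed, by Fact 1 the spare capacity then supports $k$-sets of distinct points at total rate $\Omega$. Every such set spans $\mathbb F^k$, so these sets can serve the overflow, and $\lambda'\in\mathcal S(G)$.

Let $B=\{p\notin J:\sigma_p\ge\Omega\}$, and let $Q$ consist of the points outside $B\cup J$. If $|B|\ge k$, then (8) holds. Otherwise put $m=k-|B|$ and $h=\min(m-1,|J|)$.

For an $h$-subset $H$ of $J$, apply Lemma 3 with $V=\operatorname{span}B$ and $W=\operatorname{span}(B\cup H)$. Since $|B|+h<k$, general position implies that the only points of the scheme in $V$ and $W$ are those of $B$ and $B\cup H$, respectively. Averaging over $H$ gives

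$$\Big(1+\frac h{|J|}\Big)\sum_{p\in J}(\lambda_p-s_p)\ \le\ \sum_{p\in Q}(s_p-\lambda_p)\ \le\ \sum_{p\in Q}\sigma_p .$$

We have $h/|J|\ge(m-1)/k$. Since $\gamma_k\ge1$, we also have $\sum_{p\in J}(\lambda_p-s_p)\ge\gamma_k\Omega$. Finally, $\gamma_k\ge km/(k+m-1)$ for $m\le k$. Hence $\sum_{p\in Q}\sigma_p\ge m\Omega$. The points of $B$ contribute the remaining $(k-m)\Omega$ to (8).

For the schemes in part 2 of Corollary 1, the largest common rate of the $k$ objects is $n/(2k-1)$ in $\mathcal C(G)$. By (5), it is $n/k^2$ in $\mathcal S(G)$. ∎

### D. Summary

The hyperplane bound remains valid for computing, while bounds based on the sizes of recovery sets can fail. Lemma 3 replaces them and gives the exact worst-case gain of MDS-type schemes.

## VII. Computing Rate Region Using Roots of Unity and Products of Codes

### A. MDS Codes That Gain in Every Direction

The nonsystematic Reed–Solomon schemes above still serve a single object only at rate $n/k$. We now construct MDS codes without this weakness. For each object, a reordering of the servers turns the code into the evaluations of a polynomial. In that polynomial the chosen object has high degree, and all other objects have low degree.

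**Theorem 4.** *Let $k\ge2$ and $0<\varepsilon<1/2$. There is*

$$n_0=k^{O(\varepsilon^{-2}\log(\varepsilon^{-1}\log_2k))}$$

*such that, for every prime $n\ge n_0$, some $G\in\mathbb C^{k\times n}$ has the following properties. The matrix $[\,I\mid G\,]$ generates an MDS code, $\mathcal S(G)$ is given by (5), and*

$$\Big\{\lambda\ge0:\sum_i\lambda_i\le\big(\tfrac12-\varepsilon\big)n\Big\}\ \subseteq\ \mathcal C(G)\ \subseteq\ \Big\{\lambda\ge0:\sum_i\lambda_i\le\frac{kn}{2k-1}\Big\}.$$

*The same holds over $\mathbb F_q$ for all but finitely many primes $q\equiv1\pmod n$.*

*Proof.* Set

$$w=\lceil\varepsilon^{-1}\log_2k\rceil,\quad Q=\lceil2e/\varepsilon\rceil,\quad D=Qw,\quad L=2w\lceil1/\varepsilon\rceil,\quad n_0=L^D .$$

*A set system.* Let $u=\lceil\varepsilon w\rceil$. The fraction of words in $\{1,\dots,Q\}^w$ that agree with a given word in at least $u$ places is at most

$$\binom wuQ^{-u}\le\Big(\frac{e}{\varepsilon Q}\Big)^u\le2^{-u}\le\frac1k .$$

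We can therefore choose $k$ words greedily so that any two agree in fewer than $\varepsilon w$ places. View each word as its set of (position, letter) pairs. This gives $w$-subsets $S_1,\dots,S_k$ of $\{0,\dots,D-1\}$ with $|S_i\cap S_l|<\varepsilon w$ for $i\ne l$.

*The code.* The integers $a_l=\sum_{t\in S_l}L^t$ are distinct and less than $n$. Let $\omega$ be a primitive $n$th root of unity. Server $j\in\mathbb Z_n$ stores

$$C_j=\sum_l\omega^{a_lj}A_l .$$

Chebotarëv's theorem states that, for prime $n$, every square submatrix of the complex matrix $(\omega^{aj})_{a,j\in\mathbb Z_n}$ is nonsingular [19]. Hence $[\,I\mid G\,]$ is MDS, and (5) holds. For finite fields, reduce modulo a prime ideal of $\mathbb Z[\omega]$ above $q$. The residue field is $\mathbb F_q$, and only finitely many $q$ make a minor vanish.

*The outer bound.* Lemma 3 with $V=0$ and $W=\operatorname{span}\{e_l:l\ne i\}$ gives $2\sum_l\lambda_l-\lambda_i\le n$. Averaging over $i$ gives the stated bound.

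*Reordering the servers.* Fix an object $i$. Let $\delta_t=1/(2w)$ for $t\in S_i$, and let $\delta_t=0$ otherwise. The numbers $L\delta_t$ are integers less than $L$. They are the first $D$ base-$L$ digits of $\xi=\sum_{t<D}\delta_tL^{-t}$, and all later digits are zero.

Put $\theta=\lceil n\xi\rceil$. Since $0\le\theta/n-\xi<L^{-D}$, the number $\theta/n$ has the same first $D$ digits. So for $t<D$, the fractional part of $L^t\theta/n$ lies in $[\delta_t,\delta_t+1/L)$.

Sum these fractional parts over $t\in S_l$, and use $w/L\le\varepsilon/2$. The residues $b_l=\theta a_l\bmod n$ then satisfy

$$0\le b_l\le\varepsilon n\quad(l\ne i),\qquad n/2\le b_i\le(1/2+\varepsilon)n. \tag{9}$$

In particular $\theta\not\equiv0\pmod n$, so $v\mapsto\theta v$ permutes the servers. With $z=\omega^v$, server $\theta v$ stores $\sum_lA_lz^{b_l}$.

*Serving a batch.* Take $T=\lceil(1/2-\varepsilon)n\rceil$ requests for object $i$, with query vectors $x_0,\dots,x_{T-1}$. Send $\sum_rx_rz^r$ to server $\theta v$. The answers are the values at all $n$th roots of unity of the polynomial

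$$\sum_l\sum_{r<T}A_lx_r\,z^{b_l+r}.$$

By (9), the exponents with $l\ne i$ are less than $n/2$, while those with $l=i$ lie in $[n/2,n)$. One inverse Fourier transform therefore yields every $A_ix_r$, as the coefficient of $z^{b_i+r}$.

Each server performs one task, so $Te_i\in\mathcal C(G)$. Time-sharing over $i$ gives the inner bound. ∎

Letting $\varepsilon\to0$ shows that the factor $k/2$ in Theorem 2 cannot be lowered for any $k$. Also, adding the $k$ systematic servers gives a systematic MDS code that serves every demand with $\sum_i(\lambda_i-1)^+\le(1/2-\varepsilon)n$. An overflowing request then costs about two tasks, compared with $k$ in (1).

**Remark 1.** With uncoded queries, no linear code of comparable length approaches these rates when $k$ is large. This follows from a bound of Dvir and Shpilka [20]: over any field, if each $E_i$ is a family of disjoint pairs of columns whose spans contain $e_i$, then $\sum_i|E_i|\le n\log_2n+n$.

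Suppose that $(1/3+\eta)ne_i\in\mathcal S(G)$ for every $i$. Let $s_i$ be the number of systematic servers for $i$. Counting load shows that recovery sets of size two carry rate at least $3\eta n-2s_i$. A maximal disjoint family $E_i$ of such pairs has at least half this size, since its servers meet every pair. Summing over $i$ gives $n\ge2^{3\eta k/2-2}$.

### B. Binary Codes

A gain of order $k$ does not require a large field.

**Proposition 1.** *There is a constant $c>0$ such that, for infinitely many $k$, some binary scheme with $k$ objects has gain at least $ck$.*

*Proof.* For a linear code $B$, let $B^{(2)}$ be the span of the coordinatewise products of pairs of codewords. Randriambololona [21] proved that, for some constants $\alpha,\delta>0$, there are binary linear codes $B$ of arbitrarily large length $n$ with dimension $T\ge\alpha n$ such that $B^{(2)}$ has minimum distance at least $\delta n$.

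Let $b_1,\dots,b_n$ be the columns of a systematic generator matrix of $B$, and put $M_j=b_jb_j^{\mathsf T}$. Let $v$ be the indicator vector of the $T$ systematic positions. Then $\sum_jv_jM_j=I$, while $\sum_ju_jM_j=0$ for every $u\in(B^{(2)})^\perp$.

Let the rows of $G$ be $v$ followed by a basis of $(B^{(2)})^\perp$. These $k\le n$ rows are independent. The $M_j$ satisfy (4) with $P_1=I$, so $Te_1\in\mathcal C(G)$.

Any vector $f$ with $Gf=e_1$ is a nonzero word of $B^{(2)}$. Every recovery set for object $1$ thus has at least $\delta n$ servers, and $\lambda_1\le1/\delta$ on $\mathcal S(G)$. The gain is at least $\alpha\delta n\ge\alpha\delta k$. Theorem 2 gives $k\ge\alpha\delta n$, so $k$ is unbounded. ∎

### C. Summary

A code from Theorem 4 and a Reed–Solomon scheme from part 2 of Corollary 1, with the same $n$ and $k$, have identical recovery sets. Their computing rates for a single object differ by a factor of almost $k/2$. The recovery hypergraph of [1] therefore does not determine the computing rate region.

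## VIII. Open Problems

### A. Performance Analysis Problems

1. *The cost of batching.* Layers use at most $k$ requests, whereas Theorem 4 uses about $n/2$. How does the gain depend on the permitted batch size, and what delay does batching add?
2. *The worst case over all codes.* Theorems 2 and 3 place the supremum of the gains of linear schemes between $k^2/(2k-1)$ and $k$. We have not closed this gap. For demands on $o(k)$ objects, Theorems 2 and 4 show that the answer is $(1/2+o(1))k$.

### B. Coding Theory Problems

1. *Shorter codes.* Can a code of length $n$ polynomial in $k$ serve every demand of total rate $cn$, for a constant $c>0$?
2. *Other MDS codes.* What is the computing rate region of a generic MDS code?

## IX. Concluding Remarks

The service rate region is the capacity region of a coded computing system only when the queries are left uncoded, or for special codes such as the binary Simplex codes. Coding the queries can enlarge it by a factor linear in the number of objects, and by no more. The size of the gain depends on the multiplicative structure of the code, which recovery sets do not record. That structure should be considered when a storage code is chosen for computing.

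## References

[1] M. Aktaş, G. Joshi, S. Kadhe, F. Kazemi, and E. Soljanin, "Service rate region: A new aspect of coded distributed system design," *IEEE Trans. Inf. Theory*, 2021. arXiv:2009.01598.

[2] M. Aktaş et al., "On the service capacity region of accessing erasure coded content," *Proc. Allerton*, 2017. arXiv:1710.03376.

[3] S. E. Anderson, A. Johnston, G. Joshi, G. L. Matthews, C. Mayer, and E. Soljanin, "Service rate region of content access from erasure coded storage," arXiv:1901.02399.

[4] H. Ly and E. Soljanin, "Service rate regions of MDS codes & fractional matchings in quasi-uniform hypergraphs," arXiv:2504.17244.

[5] F. Kazemi, S. Kurz, and E. Soljanin, "A geometric view of the service rates of codes problem and its application to the service rate of the first order Reed–Muller codes," *Proc. ISIT*, 2020.

[6] H. Ly and E. Soljanin, "Maximal achievable service rates of codes and connections to combinatorial designs," arXiv:2506.16983.

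[7] P. Choudhary, M. Yadav, and M. Bhaintwal, "Maximal achievable service rates of some classes of linear codes," arXiv:2608.05657.

[8] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Polynomial codes: An optimal design for high-dimensional coded matrix multiplication," *Proc. NeurIPS*, 2017.

[9] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," *Proc. AISTATS*, 2019.

[10] Z. Jia and S. A. Jafar, "Cross subspace alignment codes for coded distributed batch computation," *IEEE Trans. Inf. Theory*, 2021.

[11] L. Tauz and L. Dolecek, "Variable coded batch matrix multiplication," *IEEE J. Sel. Areas Inf. Theory*, 2022.

[12] R. W. Brockett and D. Dobkin, "On the optimal evaluation of a set of bilinear forms," *Linear Algebra Appl.*, 1978.

[13] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Springer, 1997.

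[14] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[15] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, 1995.

[16] K. Efremenko, "3-query locally decodable codes of subexponential length," *Proc. STOC*, 2009.

[17] Z. Dvir, P. Gopalan, and S. Yekhanin, "Matching vector codes," *SIAM J. Comput.*, 2011.

[18] R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, and D. A. Karpuk, "Private information retrieval from coded databases with colluding servers," *SIAM J. Appl. Algebra Geom.*, 2017.

[19] P. Stevenhagen and H. W. Lenstra, Jr., "Chebotarëv and his density theorem," *Math. Intelligencer*, 1996.

[20] Z. Dvir and A. Shpilka, "Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits," *SIAM J. Comput.*, 2007.

[21] H. Randriambololona, "Asymptotically good binary linear codes with asymptotically good self-intersection spans," *IEEE Trans. Inf. Theory*, 2013.
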